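# The Price of Collective Connectedness: From Two to Three Exponentials in Cut Elimination for PNL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modal logic PNL describes networks of agents who agree or disagree, and is used to study group polarization. From a provability game, Freiman, Olarte, Pimentel and Fermüller obtained two labelled sequent systems for it: $\mathbf{DS}$, for all networks, and $\mathbf{DS}^{cc}$, which adds one axiom saying that any two agents are linked. We determine the cost of eliminating cuts in these systems, with the left rule for diamonds in its usual form. For tree-like proofs, the worst case is doubly exponential in $\mathbf{DS}$ and triply exponential in $\mathbf{DS}^{cc}$. If the given proof may share subproofs, producing a cut-free tree costs three exponentials in both systems. All bounds are tight up to a polynomial in the top exponent. One family of formulas gives all the lower bounds. Its short proofs store truth values in links, using relational atoms inside cut formulas. The family also separates tree-like from dag-like proofs exponentially in $\mathbf{DS}$ with cut.

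## 1 Introduction

A society polarizes when its members sort themselves into groups that agree internally and disagree with one another. Signed networks, whose links are marked as friendly or hostile, are a standard model of this process. The modal logic PNL of Xiong and Ågotnes [14] has one modality for each kind of link, and Pedersen, Smets and Ågotnes [9] extended it to describe polarization. A central condition in this theory is *collective connectedness*: any two agents are either friends or enemies.

Our starting point is the work of Freiman, Olarte, Pimentel and Fermüller [3] (see also [10]). They characterize validity by a game between two players, *Me* and *You*, and read *My* winning strategies as cut-free sequent proofs. This gives a system $\mathbf{DS}$ for arbitrary networks and a system $\mathbf{DS}^{cc}$ for collectively connected ones. The two differ in a single axiom about relational atoms, and cut is admissible in both. No bounds on proofs are given there. We ask how large a winning strategy must be when a short proof with cuts is available.

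The answer depends on the extra axiom. Write $\exp_1(s)=2^s$ and $\exp_{k+1}(s)=2^{\exp_k(s)}$. For sequents that have a proof with cuts of size $s$, the worst-case size of a smallest cut-free tree-like proof is as follows.

| Given proof | $\mathbf{DS}$ | $\mathbf{DS}^{cc}$ |
|---|---|---|
| tree-like | $\exp_2(s^{\Theta(1)})$ | $\exp_3(s^{\Theta(1)})$ |
| dag-like | $\exp_3(s^{\Theta(1)})$ | $\exp_3(s^{\Theta(1)})$ |

Here size counts symbols, and cut formulas range over the static language of [3], which includes relational atoms. The left rule for diamonds is the one used in the appendix of [3] (see Remark 1).

Cut elimination is non-elementary in first-order logic [13]. For propositional modal logics, Hrubeš [6] proved exponential lower bounds on Hilbert-style proofs. The closest construction that we know is due to Alrabbaa et al. [1, Lemma 11]. They use a binary tree of exponential depth to force doubly exponential forward-chaining proofs in a Horn description logic. We use such a tree as well, but force a single branch of the proof to traverse it, while keeping proofs with cuts short. Our separation of tree-like from dag-like proofs contrasts with Frege systems for classical logic [8] and for transitive modal logics [7], where the two formats are polynomially equivalent.

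We first fix the calculi and give a triply exponential bound for all valid sequents (Section 2). We then show that a tree-like proof with cuts in $\mathbf{DS}$ can only see a polynomial distance into a network, which saves one exponential (Section 3). Next we construct formulas that have only very large cut-free proofs (Section 4). Finally, we prove these formulas in polynomial size, using either collective connectedness or shared subproofs (Section 5).

## 2 Sequent Systems for PNL

This section recalls the logic and the calculi of [3], and states our main result.

### 2.1 Language and models

Formulas are built from propositional variables $p$ and nominals $x,y$, with $\sigma\in\{+,-\}$:
$$\psi::=p\mid R^\sigma(x,y)\mid\neg\psi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\Diamond^\sigma\psi\mid[A]\psi .$$
Variables and relational atoms $R^\sigma(x,y)$ are *elementary*. We abbreviate $\neg\psi\vee\chi$ by $\psi\to\chi$, and use $\leftrightarrow$ for the conjunction of two implications. We also put $\Box^\sigma\psi=\neg\Diamond^\sigma\neg\psi$ and $E\psi=\neg[A]\neg\psi$.

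A *model* has a non-empty set of agents, a valuation, a map $g$ from nominals to agents, and two disjoint symmetric relations $\mathsf R^+$ (friends) and $\mathsf R^-$ (enemies), with $\mathsf R^+$ reflexive. It is a *cc-model* if every pair of agents is in one of the relations. The diamond $\Diamond^\sigma$ is interpreted by $\mathsf R^\sigma$, and $[A]$ ranges over all agents. The atom $R^\sigma(x,y)$ holds, at any agent, iff $(g(x),g(y))\in\mathsf R^\sigma$.

### 2.2 The calculi and the main result

A sequent $\Gamma\Rightarrow\Delta$ is a finite multiset of *claims*: $x:\mathbf O\psi$ for each $x:\psi$ in $\Gamma$, and $x:\mathbf P\psi$ for each $x:\psi$ in $\Delta$. The first is *correct* if $\psi$ is true at $g(x)$, and the second if it is false there. A sequent is *(cc-)valid* if no (cc-)model makes all its claims correct. In claims about relational atoms, we ignore the label and identify $R^\sigma(x,y)$ with $R^\sigma(y,x)$.

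Non-elementary signed formulas are of four kinds.

| Kind | Signed formulas | Respective components |
|---|---|---|
| conjunctive | $\mathbf O(\psi\wedge\chi)$; $\mathbf P(\psi\vee\chi)$; $\mathbf O\neg\psi$; $\mathbf P\neg\psi$ | $\mathbf O\psi,\mathbf O\chi$; $\mathbf P\psi,\mathbf P\chi$; $\mathbf P\psi$; $\mathbf O\psi$ |
| disjunctive | $\mathbf O(\psi\vee\chi)$; $\mathbf P(\psi\wedge\chi)$ | $\mathbf O\psi,\mathbf O\chi$; $\mathbf P\psi,\mathbf P\chi$ |
| universal | $\mathbf P\Diamond^\sigma\psi$; $\mathbf O[A]\psi$ | $\mathbf P\psi$; $\mathbf O\psi$ |
| existential | $\mathbf O\Diamond^\sigma\psi$; $\mathbf P[A]\psi$ | $\mathbf O\psi$; $\mathbf P\psi$ |

**Definition 1.** The axioms of $\mathbf{DS}$ are the sequents containing $\mathbf PR^+(x,x)$, or $\mathbf OR^-(x,x)$, or both $x:\mathbf Oe$ and $x:\mathbf Pe$ for an elementary $e$. The logical rules infer $S,x:\theta$ from the following premises.

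- For conjunctive $\theta$: the premise $S,x:\theta'$, for one component $\theta'$.
- For disjunctive $\theta$: the premises $S,x:\theta'$, for both components $\theta'$.
- For $\mathbf O[A]\psi$: the premise $S,y:\mathbf O\psi$, for any $y$.
- For $\mathbf P\Diamond^\sigma\psi$: the premises $S,\mathbf PR^\sigma(x,y)$ and $S,y:\mathbf P\psi$, for any $y$, with $y\ne x$ if $\sigma=-$.
- For $\mathbf P[A]\psi$: the premise $S,y:\mathbf P\psi$.
- For $\mathbf O\Diamond^\sigma\psi$: the premise $S,\mathbf OR^\sigma(x,y),y:\mathbf O\psi$.

In the last two rules, the *eigennominal* $y$ must not occur in the conclusion. We say that $y$ *witnesses* $x:\theta$ in any sequent that contains the new claims displayed there.

The system also has contraction, weakening, and the rule $no$, which infers $S$ from $S,\mathbf PR^+(x,y)$ and $S,\mathbf PR^-(x,y)$. The system $\mathbf{DS}^{cc}$ adds the axioms $S,\mathbf PR^+(x,y),\mathbf PR^-(x,y)$. The *cut* rule infers $S$ from $S,x:\mathbf P\psi$ and $S,x:\mathbf O\psi$.

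In the game reading, *I* choose a rule and *You* choose a premise. A branch is a play, and a contraction is the duplication of a game state. All rules, including cut, are sound.

**Remark 1.** The main figure of rules in [3] splits the rule for $\mathbf O\Diamond^\sigma\psi$ in two, each half introducing one of the new claims with a fresh nominal. Read literally, the halves cannot share their nominal, and $x:\Diamond^-p\Rightarrow x:\Diamond^-p$ has no cut-free proof. Indeed, they remain sound if the antecedent is read as "$x$ has an enemy, and $p$ holds somewhere". We therefore use the combined rule $L'_{\Diamond^\pm}$ from the appendix of [3]. Both halves follow from it by weakening, so our lower bounds cover them too.

Proofs are trees unless they are called *dag-like*, in which case a sequent may serve as a premise several times. *Size* is the total number of symbols, with a variable or nominal counted as one.

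A tree-like proof can be made *regular* by renaming, without changing its size: each eigennominal then belongs to one inference and occurs only above it. Weakening is admissible rather than primitive in [3]. It can be removed from a regular proof by keeping the discarded claims, which at most squares the size and does not increase the height.

**Theorem 1.** *For a system $\mathbf C$, consider the sequents that have a tree-like proof of size at most $s$ in $\mathbf C+cut$. Let $\mathrm{ce}_{\mathbf C}(s)$ be the least number such that each of them has a cut-free tree-like $\mathbf C$-proof of at most that size. Then*
$$\mathrm{ce}_{\mathbf{DS}}(s)=\exp_2(s^{\Theta(1)})\qquad\text{and}\qquad \mathrm{ce}_{\mathbf{DS}^{cc}}(s)=\exp_3(s^{\Theta(1)}).$$
*If the given proofs with cuts may be dag-like, both functions become $\exp_3(s^{\Theta(1)})$.*

### 2.3 Saturation and a general bound

Fix a non-empty sequent $S_0$ of size at most $s$. Let $N_0$ be its set of nominals, and let $\Sigma$ consist of its subformulas with both signs. Thus $|N_0|\le s$ and $|\Sigma|\le2s$. Contraction and weakening allow us to treat sequents as sets.

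Let $X\supseteq N_0$ be a finite set of nominals. A sequent *over $X$* consists of claims $x:\theta$ with $x\in X$ and $\theta\in\Sigma$, and of signed relational atoms on $X$. Such a sequent $S$ is *saturated* if:

1. with each conjunctive claim it contains all its components, and with each disjunctive claim at least one;
2. with $x:\mathbf O[A]\psi$ it contains $y:\mathbf O\psi$, for all $y\in X$;
3. with $x:\mathbf P\Diamond^\sigma\psi$ it contains $\mathbf PR^\sigma(x,y)$ or $y:\mathbf P\psi$, for all $y\in X$ other than $y=x$ when $\sigma=-$.

A violation is repaired by one contraction and one logical rule, and each premise gains a claim. There are at most $2s|X|+4|X|^2$ possible claims. So *I* can *saturate* any sequent over $X$: there is a cut-free derivation of it, of height $O(s|X|+|X|^2)$, whose leaves are saturated extensions of it.

A sequent is *closed* if it is an axiom of the system in question, or contains both $\mathbf OR^+(x,y)$ and $\mathbf OR^-(x,y)$. In the second case, one application of $no$ proves it. All other sequents are *open*.

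The next bound combines saturation with blocking, a technique familiar from description logic tableaux [5]. Its proof is in Appendix A.

**Theorem 2.** *Every valid (cc-valid) sequent of size at most $s$ has a cut-free proof in $\mathbf{DS}$ (in $\mathbf{DS}^{cc}$) of height $\exp_2(O(s))$ and size $\exp_3(O(s))$.*

## 3 Two Exponentials Suffice for DS

In this section we improve Theorem 2 for sequents that have a small tree-like proof in $\mathbf{DS}+cut$.

**Theorem 3.** *If $S_0$ has a tree-like proof of size $s$ in $\mathbf{DS}+cut$, then it has a cut-free $\mathbf{DS}$-proof of height $2^{O(s^3\log s)}$ and size $\exp_2(O(s^3\log s))$.*

Fix such a proof $\Pi$, assume that it is regular, and put $D=s^3+s$. *My* strategy uses nothing about $\Pi$ except this number. The proof $\Pi$ serves to show that the strategy wins.

### 3.1 Playing to a fixed depth

The nominals in play form a set $X$, and each $x\in X$ has a depth $\mathrm{dp}(x)$. Initially $X=N_0$, with all depths $0$. *I* alternate between saturating and making one of the following moves, for as long as one is available. Each move begins with a contraction, so that no claim is lost.

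- If some $x:\mathbf P[A]\psi$ is present, and $\mathbf P[A]\psi$ has not been treated at any nominal, introduce a witness and give it depth $0$.
- If $x:\mathbf O\Diamond^\sigma\psi$ is present and untreated, and $\mathrm{dp}(x)<D$, introduce a witness and give it depth $\mathrm{dp}(x)+1$.

At most $2s$ nominals have depth $0$, and each nominal gives rise to at most $s$ of the next depth. Hence $|X|=2^{O(D\log s)}$, and the resulting derivation obeys the bounds of Theorem 3. It remains to show that all its leaves are closed.

Suppose that a leaf $S$ is open, and take its set $X$ as a set of agents. Let $p$ hold at $x$ iff $x:\mathbf Op\in S$. Let $\mathsf R^\sigma$ contain the pairs $(x,y)$ with $\mathbf OR^\sigma(x,y)\in S$, together with all loops if $\sigma=+$. An atom $\mathbf OR^\sigma(x,y)$ in $S$ either lies in $\Sigma$, so that $x,y\in N_0$, or comes from a move of the second kind. Consequently, *the depths of linked agents differ by at most one*.

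### 3.2 Truncating the global modality

We interpret the formulas of $\Pi$ in this network in a nonstandard way. First we fix the values of relational atoms. For nominals $j,k$ of $\Pi$, call $R^\sigma(j,k)$ *declared* if one of the following holds:

- (a) $\sigma=+$ and $j=k$;
- (b) $j,k\in N_0$ and $\mathbf OR^\sigma(j,k)\in S$;
- (c) $R^\sigma(j,k)$ is, up to symmetry, the atom introduced by an inference of $\Pi$ on a claim $\mathbf O\Diamond^\sigma\psi$.

**Lemma 1.** *No atom $R^-(j,j)$ is declared, and no pair is declared with both signs.*

*Proof.* For (a) and (b), this follows from the openness of $S$. A pair in (c) consists of distinct nominals, at least one of which is an eigennominal, so it falls under neither (a) nor (b). If two inferences introduced the same pair $\{j,k\}$, one would have eigennominal $j$ and principal label $k$, and the other the reverse. By regularity, each would lie above the other. ∎

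For $m\in\mathbb N$, define $x\Vdash_m\psi$ by the usual clauses in our network, with two changes. A relational atom is true iff it is declared, and
$$x\Vdash_m[A]\psi\quad\text{iff}\quad y\Vdash_m\psi\text{ for all }y\in X\text{ with }\mathrm{dp}(y)\le m.$$

**Lemma 2.** *If $m\le s^3$, all claims of $S_0$ are correct under $\Vdash_m$, with each member of $N_0$ denoting itself.*

*Proof.* Let $|\theta|$ be the size of the formula in $\theta$. We show by induction on $\theta\in\Sigma$ that every claim $x:\theta\in S$ with $\mathrm{dp}(x)+|\theta|\le D$ is correct.

Elementary claims are correct by the definitions and openness. Here (c) plays no role, since relational atoms in $\Sigma$ mention only $N_0$. The Boolean cases follow from saturation.

For $\mathbf O\Diamond^\sigma\psi$ we have $\mathrm{dp}(x)<D$, so the claim has a witness of depth $\mathrm{dp}(x)+1$. For $\mathbf P\Diamond^\sigma\psi$, let $(x,y)\in\mathsf R^\sigma$. Openness excludes $\mathbf PR^\sigma(x,y)\in S$, and it excludes $y=x$ if $\sigma=-$. So $y:\mathbf P\psi\in S$, and $\mathrm{dp}(y)\le\mathrm{dp}(x)+1$.

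For $\mathbf O[A]\psi$, each $y$ of depth at most $m$ has $y:\mathbf O\psi\in S$ and $\mathrm{dp}(y)+|\psi|\le m+s\le D$. For $\mathbf P[A]\psi$, there is a witness of depth $0$. In all four modal cases the induction hypothesis applies. ∎

Since cut formulas may nest $[A]$ under negations, their values can oscillate as $m$ grows. The next lemma limits this. The idea that queries arranged in a tree are much weaker than queries arranged in a dag goes back to Gottlob [4].

**Lemma 3.** *Consider a rooted forest with $k$ nodes. Suppose that each node $v$ has a Boolean-valued function $f_v(m,\vec z)$, where $m\in\mathbb N$ and $\vec z$ lists the values of its children, and that $f_v$ is non-increasing in $m$ for each fixed $\vec z$. Evaluate the forest from the leaves for each $m$, and call $m$ a* change point *if some node has different values at $m$ and $m+1$. Then there are at most $k^2$ change points.*

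*Proof.* We use induction on $k$. Summing over components, it suffices to treat a tree. Choose a node $v$ whose removal leaves components of at most $k/2$ nodes each. Let $k_1,\dots,k_r$ be the sizes of the subtrees at its children, and let $k_0\ge0$ be the size of the remaining component.

The subtrees at the children have at most $a=\sum_{i\ge1}k_i^2$ change points in total. These divide $\mathbb N$ into at most $a+1$ intervals, and within each interval the value of $v$ changes at most once. So the subtree at $v$ has at most $2a+1$ change points.

Freezing $v$ to $0$ or to $1$ gives two systems of the same kind on the remaining component. Each has at most $k_0^2$ change points. Every change point of the whole tree is a change point of the subtree at $v$ or of one of these two systems. The total is therefore at most
$$1+2\sum_{i\ge0}k_i^2\le1+k(k-1)\le k^2.\qquad∎$$

Apply the lemma to the occurrences of subformulas $[A]\psi$ in $\Pi$, ordered by nesting. Once the maximal $[A]$-subformulas of $\psi$ are replaced by truth values, the set of agents satisfying $\psi$ does not depend on $m$. The value of $[A]\psi$ is then non-increasing in $m$, as required. There are at most $s$ occurrences, hence at most $s^2$ change points.

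One of the $s^2+1$ intervals $[qs,(q+1)s)$, for $0\le q\le s^2$, thus contains no change point. Let $m\le s^3$ be its left end. Then *$\Vdash_m$ and $\Vdash_{m+s}$ agree, at every agent, on all subformulas occurring in $\Pi$*. Write $\Vdash$ for this common relation.

### 3.3 Following the proof

*Proof of Theorem 3.* We walk up $\Pi$ while extending a partial map $g$ from its nominals to $X$. Initially $g$ is the identity on $N_0$, is undefined on eigennominals, and sends all other nominals to a fixed member of $N_0$. An eigennominal receives its value when we pass its inference. By regularity, $g$ is always defined on the current sequent. After $h$ steps we maintain the following:

1. all claims of the current sequent are correct under $g$ and $\Vdash$;
2. all values of $g$ have depth at most $m+h$;
3. if $R^\sigma(j,k)$ is declared and $g$ is defined on $j$ and $k$, then $(g(j),g(k))\in\mathsf R^\sigma$.

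These hold at the root, by Lemma 2 and the definition of declared atoms. Boolean rules, structural rules and cuts always have a premise whose claims are correct. So does $no$, by Lemma 1. We turn to the modal rules.

For $j:\mathbf P\Diamond^\sigma\psi$ instantiated with $k$, take the first premise if $R^\sigma(j,k)$ is not declared. Otherwise take the second, which is correct by (3).

For $j:\mathbf O[A]\psi$ instantiated with $k$, we have $\mathrm{dp}(g(k))\le m+h\le m+s$. The premise is correct because $\Vdash$ agrees with $\Vdash_{m+s}$.

For $j:\mathbf P[A]\psi$ with eigennominal $k$, use instead that $\Vdash$ agrees with $\Vdash_m$. Let $g(k)$ be an agent of depth at most $m$ at which $\psi$ fails.

For $j:\mathbf O\Diamond^\sigma\psi$ with eigennominal $k$, let $g(k)$ be an $\mathsf R^\sigma$-neighbour of $g(j)$ that satisfies $\psi$. Its depth is at most $m+h+1$, and the new atom $R^\sigma(j,k)$ is declared.

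The last two cases preserve (3). Apart from $R^+(k,k)$ and the atom just introduced, every declared atom that mentions $k$ comes from a higher inference with principal label $k$. The eigennominal of that inference has no value yet.

The walk ends at an axiom of $\mathbf{DS}$ whose claims are all correct. This is impossible: an elementary formula has only one value, $R^+(j,j)$ is declared, and $R^-(j,j)$ is not. So the derivation of Section 3.1 has no open leaf. ∎

**Remark 2.** The argument fixes all relational atoms before it chooses any witness. In $\mathbf{DS}^{cc}$ this fails, because an undeclared pair violates the extra axiom. In a dag-like proof it fails because different inferences may introduce the same pair with opposite signs. Section 5 exploits these two failures.

## 4 A Long Game

We now construct formulas on which *You* can delay defeat for doubly exponentially many moves, with a free choice at each of them.

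### 4.1 The formulas

From here on, $\Diamond$ and $\Box$ stand for $\Diamond^-$ and $\Box^-$. Fix $n\ge1$. We use the variables $d_0,d_1,d_2,r,t_0,t_1,p$, the bits $b_1,\dots,b_n$ (least significant first), and the carries $c_0,\dots,c_n$. Put $t=t_0\vee t_1$. Let $\Theta_n$ be the conjunction of the following formulas, for $a\in\mathbb Z_3$ and $1\le k\le n$:

$$
\begin{aligned}
&(\mathrm A1)&&c_0\wedge\big(c_k\leftrightarrow(c_{k-1}\wedge b_k)\big)\\
&(\mathrm A2)&&d_a\wedge\neg(b_k\leftrightarrow c_{k-1})\to\Box(d_{a+1}\to b_k)\\
&(\mathrm A3)&&d_a\wedge\neg c_n\to\Diamond(d_{a+1}\wedge\neg r)\\
&(\mathrm A4)&&d_a\wedge c_n\to(\Diamond t_0\vee\Diamond t_1)\\
&(\mathrm A5)&&t\to\Box\big(d_{a+1}\wedge\neg r\to\Box(d_a\to\Diamond(d_{a+1}\wedge r))\big)\\
&(\mathrm A6)&&t\to\Box\big(d_{a+1}\wedge r\to\Box(d_a\to\Diamond t)\big).
\end{aligned}
$$

**Definition 2.** Let $H_n=[A]\Theta_n\wedge d_0\wedge\Diamond p\wedge\Box p\wedge\Box^+\neg p$, and let $\varphi_n=H_n\to\Diamond t$. A *proof of $\varphi_n$* is a proof of $\Rightarrow i:\varphi_n$.

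The formula $\varphi_n$ has size $O(n)$ and contains no nominals. It describes a recursive task. Agents satisfying some $d_a$ are workers, the bits give their level, and a worker has finished when it is linked to a token, that is, to an agent satisfying $t$.

A worker at the last level finishes at once (A4). Any other worker calls a first child (A3). The token of the first child triggers a second call (A5), and the token of the second child makes the parent finish (A6). The indices modulo $3$ distinguish parents from children. The conjuncts about $p$ are used only in Section 5, where we also prove that $\varphi_n$ is valid.

### 4.2 How *You* delay

**Theorem 4.** *Let $T=2^{2^n-1}$. Every cut-free tree-like proof of $\varphi_n$, in $\mathbf{DS}$ or $\mathbf{DS}^{cc}$, has at least $2^T$ leaves and height at least $T$.*

Put $L=2^n-1$. *You* play with the following cc-model in mind. Its agents are the *workers* $w\in\{0,1\}^{\le L}$ and two *tokens* $(w,0),(w,1)$ for each worker $w$. The empty word is the *root*. Each worker is an enemy of its parent, of its children $w0,w1$ (where these exist) and of its two tokens. All other pairs are friends.

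At a worker $w$, the variable $d_a$ holds iff $|w|\equiv a\pmod3$, the variable $r$ holds iff $w$ ends in $1$, and the bits encode $|w|$. These variables are false at tokens. The variable $t_\epsilon$ holds exactly at the tokens $(w,\epsilon)$. The carries are determined by (A1), and $p$ holds exactly at the enemies of the root.

Each agent has a *rank*, the time at which *You* are willing to reveal it. Let $\mathrm{rk}(w)$ be the number with binary expansion $w0^{L-|w|}$, most significant digit first, and let $\mathrm{rk}(w,\epsilon)=\mathrm{rk}(w)+2^{L-|w|}$. For $|w|<L$ we have
$$\mathrm{rk}(w0)=\mathrm{rk}(w),\qquad \mathrm{rk}(w1)=\mathrm{rk}(w0,\epsilon),\qquad \mathrm{rk}(w,0)=\mathrm{rk}(w1,\epsilon).\tag{$*$}$$
The root has rank $0$, and its tokens have rank $T$.

The next definition combines the Prover–Delayer game of Pudlák and Impagliazzo [11] with the staged quantifiers of Kripke's notion of fulfilment (see [12]). The *range* of a modal signed formula at an agent $u$ is the set of $\mathsf R^\sigma$-neighbours of $u$ in the case of $\Diamond^\sigma$, and the set of all agents in the case of $[A]$.

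**Definition 3.** Let $\theta$ be a signed formula without nominals, and let $\tau\in\mathbb N$. If $\tau\ge T$, then $\theta$ is *safe at $(u,\tau)$* for every agent $u$. If $\tau<T$, it is safe at $(u,\tau)$ in the following cases:

- $\theta$ is elementary and correct at $u$;
- $\theta$ is conjunctive and all its components are safe at $(u,\tau)$;
- $\theta$ is disjunctive, and either one component is safe at $(u,\tau)$ or both are safe at $(u,\tau+1)$;
- $\theta$ is existential and its component is safe at $(v,\tau)$ for some $v$ in its range with $\mathrm{rk}(v)\le\tau$;
- $\theta$ is universal and its component is safe at $(v,\max\{\tau,\mathrm{rk}(v)\})$ for all $v$ in its range.

Two facts follow by induction on $\theta$. Safety is preserved when $\tau$ increases. Also, if $\theta$ is correct at $u$ and its decomposition into components never reaches an existential formula, then $\theta$ is safe at $u$ at all times.

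**Lemma 4.** *$\mathbf P\varphi_n$ is safe at the root at time $0$.*

*Proof.* The signed formulas $\mathbf Od_0$, $\mathbf O\Box p$ and $\mathbf O\Box^+\neg p$ are safe by the second fact. For $\mathbf O\Diamond p$, use the worker $0$, which has rank $0$. The formula $\mathbf P\Diamond t$ is safe because the only enemies of the root that satisfy $t$ have rank $T$.

For $\mathbf O[A]\Theta_n$, we must check that each conjunct, signed with $\mathbf O$, is safe at $(u,\mathrm{rk}(u))$ for every agent $u$. An implication whose Boolean antecedent is false is always safe, so we consider only true antecedents.

(A1) is true by definition. (A2) is true because the $d_{a+1}$-enemies of a $d_a$-worker are its children, and bit $k$ of the next level is the exclusive or of $b_k$ and $c_{k-1}$. The second fact applies to both.

In (A3), $u$ is a worker with $|u|<L$, and $u0$ is a witness of the same rank.

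In (A4), $|u|=L$, so both tokens of $u$ have rank $\mathrm{rk}(u)+1$. Hence $\mathbf O\Diamond t_0$ and $\mathbf O\Diamond t_1$ are both safe at $(u,\mathrm{rk}(u)+1)$, and their disjunction is safe at $(u,\mathrm{rk}(u))$.

In (A5) and (A6), $u$ is a token and its only enemy is its worker $w$. If $w$ satisfies $d_{a+1}$, then the only enemy of $w$ that can satisfy $d_a$ is its parent $v$. In (A5) we have $w=v0$, and we use the witness $v1$. In (A6) we have $w=v1$, and we use the witness $(v,0)$. By $(*)$, the witness has rank $\mathrm{rk}(u)$ in both cases. ∎

**Lemma 5.** *Let $S$ consist of signed relational atoms and of claims whose formulas contain no nominals. Let $\tau\le T$, and let $g$ map all nominals to agents of rank at most $\tau$. Suppose that the relational claims of $S$ are correct under $g$, and that $\theta$ is safe at $(g(x),\tau)$ for each other claim $x:\theta$. Then every cut-free tree-like $\mathbf{DS}^{cc}$-proof of $S$ has at least $2^{T-\tau}$ leaves.*

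*Proof.* We use induction on the proof. The case $\tau=T$ is trivial, so let $\tau<T$. All elementary claims of $S$ are then correct in a cc-model, and $S$ is not an axiom.

For structural and conjunctive rules, the hypotheses pass to the premise. For $no$, they pass to a premise whose new atom is false in the model. For $\mathbf O[A]\psi$ instantiated with $y$, they pass to the premise because $\mathrm{rk}(g(y))\le\tau$. For $x:\mathbf P\Diamond^\sigma\psi$ instantiated with $y$, they pass for the same reason to the second premise if $(g(x),g(y))\in\mathsf R^\sigma$, and otherwise to the first. For an existential rule, redefine $g$ at the eigennominal to be the witness given by safety.

For a disjunctive rule there are two possibilities. Either one premise satisfies the hypotheses at time $\tau$, or both satisfy them at time $\tau+1$. In the second case each contributes at least $2^{T-\tau-1}$ leaves. ∎

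*Proof of Theorem 4.* Send every nominal to the root, and apply Lemmas 4 and 5 with $\tau=0$. The bound on height follows because no rule has more than two premises. ∎

## 5 From Links to Short Proofs

There is a short reason why $\varphi_n$ is valid: an unfinished worker of maximal level would have an unfinished child of higher level. To formalize it we must refer to the maximal level. Each of its bits is defined from the higher ones, and writing these definitions out gives exponentially long formulas. We store each bit in the sign of a link instead. Links thus play the role of the extension variables of extended Frege systems [2].

**Example 1.** The sequent
$$i:\Diamond p,\ \ i:\Box^+\neg p\ \Rightarrow\ i:E(p\leftrightarrow Eq)\tag{L1}$$
is valid. If $Eq$ holds, take an enemy of $i$ that satisfies $p$. Otherwise take $i$ itself. The sequent
$$i:\Box p,\ \ i:\Box^+\neg p,\ \ j:p\leftrightarrow Eq\ \Rightarrow\ i:R^-(i,j)\leftrightarrow Eq\tag{L2}$$
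is cc-valid. Its first two assumptions imply, in a cc-model, that $p$ holds exactly at the enemies of $i$. So the link between $i$ and $j$ records the truth value of $Eq$. In an arbitrary model, $i$ and $j$ might not be linked at all.

We use a convention for describing small proofs. A *routine step* is an instance of one of finitely many valid sequents, fixed independently of $n$. Instances are obtained by renaming nominals injectively and substituting formulas of size $O(n)$ for variables. In $\mathbf{DS}^{cc}$ we also allow (L2).

Each of the fixed sequents has a cut-free proof by Theorem 2. Rename its eigennominals apart from the substituted formulas, and substitute. Some axioms become identities $x:\psi\Rightarrow x:\psi$, which have tree-like proofs of size $O(|\psi|^2)$ by induction on $\psi$. Thus a routine step has a tree-like proof of polynomial size.

A fact obtained in this way is kept in the antecedent by a cut, whose other premise continues the argument. It can then be used repeatedly without being proved again. A chain of polynomially many routine steps therefore gives a tree-like proof of polynomial size. In particular, $O(n)$ routine steps extract any conjunct of $\Theta_n$ from $i:H_n$, either under $[A]$ or at a given nominal.

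### 5.1 Naming a maximum

Take distinct nominals $j_1,\dots,j_n$, different from $i$, and define
$$
\begin{aligned}
U&=(d_0\vee d_1\vee d_2)\wedge\neg\Diamond t,&\qquad e_k&=R^-(i,j_k),\\
\mu_n&=U,&\mu_{k-1}&=\mu_k\wedge(e_k\to b_k),\\
\gamma_k&=E(\mu_k\wedge b_k),&\delta_k&=(e_k\leftrightarrow\gamma_k).
\end{aligned}
$$
These formulas have size $O(n)$. For $0\le k\le n$, let $Q_k$ be the sequent
$$i:H_n,\ \ i:\delta_n,\ \dots,\ i:\delta_{k+1}\ \Rightarrow\ i:\Diamond t.$$
For $k\ge1$, the nominal $j_k$ occurs neither in $Q_k$ nor in $\gamma_k$. A constant number of inferences leads from $Q_n$ to $\varphi_n$.

**Lemma 6.** *$Q_0$ has a tree-like proof of size $n^{O(1)}$ in $\mathbf{DS}+cut$.*

*Proof.* We assume the antecedent and $i:\neg\Diamond t$, and derive a contradiction in three stages.

*Stage 1.* From $i:d_0$ we get $i:E\mu_n$. From $i:E\mu_k$ and $i:\delta_k$, one routine step gives $i:E\mu_{k-1}$. Indeed, if $e_k$ holds then some agent satisfies $\mu_k\wedge b_k$, and otherwise any agent satisfying $\mu_k$ will do. After $n$ steps we introduce an eigennominal $x$ with $x:\mu_0$. This gives $x:U$, and $x:e_k\to b_k$ for every $k$.

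*Stage 2.* The twelve formulas (A3)–(A6), taken under $[A]$, yield in one routine step
$$x:\neg c_n\wedge\bigvee_{a\in\mathbb Z_3}\big(d_a\wedge\Diamond(d_{a+1}\wedge U)\big).$$
To see that this step is valid, let $x$ satisfy $d_a$ and $\neg\Diamond t$. By (A4) it satisfies $\neg c_n$, so by (A3) it has an enemy satisfying $d_{a+1}\wedge\neg r$. If that enemy satisfies $\neg\Diamond t$, we are done. Otherwise (A5) and symmetry give $x$ an enemy satisfying $d_{a+1}\wedge r$. This one satisfies $\neg\Diamond t$, since otherwise (A6) would give $\Diamond t$ at $x$.

We split into the three cases for $a$. In each we have $x:d_a$, and we introduce an eigennominal $y$ with $R^-(x,y)$, $y:d_{a+1}$ and $y:U$.

*Stage 3.* We derive $x:c_k$ for $k=0,\dots,n$ in turn. The case $k=0$ is part of (A1). Given $x:c_{k-1}$, it suffices by (A1) to derive $x:b_k$. We do so in a side derivation that refutes $x:\neg b_k$.

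Under this assumption, (A2) gives $y:b_k$, and (A1) gives $x:\neg c_l$ for $l=k,\dots,n$. For each $l>k$, the facts $x:e_l\to b_l$ and $x:\neg c_{l-1}$, together with (A2), give $y:e_l\to b_l$. Here we use that $e_l$ has the same value at all agents. Collecting these facts yields $y:\mu_k\wedge b_k$, and hence $i:\gamma_k$. Now $\delta_k$ gives $e_k$, and $x:e_k\to b_k$ gives $x:b_k$, a contradiction.

Finally, $x:c_n$ contradicts Stage 2. Each side derivation consists of polynomially many routine steps, and occurs once in each of the three cases. ∎

### 5.2 Discharging the definitions

**Lemma 7.** *For $1\le k\le n$, the sequent $Q_k$ has a tree-like derivation of size $n^{O(1)}$:*

1. *in $\mathbf{DS}^{cc}+cut$, from one occurrence of $Q_{k-1}$;*
2. *in $\mathbf{DS}+cut$, from two occurrences of $Q_{k-1}$.*

*Proof.* (1) Substitute $\mu_k\wedge b_k$ for $q$ in Example 1. By (L1) we obtain $i:E(p\leftrightarrow\gamma_k)$. Introduce $j_k$ as its eigennominal, which gives $j_k:p\leftrightarrow\gamma_k$. By (L2) we obtain $i:\delta_k$. The remaining sequent is a weakening of $Q_{k-1}$.

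(2) Cut on $i:\gamma_k$. In the premise that assumes $\gamma_k$, extract $i:\Diamond p$ from $H_n$ and apply its rule with eigennominal $j_k$. This gives $R^-(i,j_k)$, so both sides of $\delta_k$ are true.

In the other premise, cut in the valid formula $i:\Diamond^+(p\vee\neg p)$ and apply its rule with the same eigennominal $j_k$. This gives $R^+(i,j_k)$, so both sides of $\delta_k$ are false.

In each case a routine step gives $i:\delta_k$, and the remaining sequent is a weakening of $Q_{k-1}$. ∎

**Theorem 5.** *The formula $\varphi_n$ is valid, and it has:*

1. *a tree-like proof of size $n^{O(1)}$ in $\mathbf{DS}^{cc}+cut$;*
2. *a dag-like proof of size $n^{O(1)}$ in $\mathbf{DS}+cut$;*
3. *a tree-like proof of size $2^{O(n)}$ in $\mathbf{DS}+cut$.*

*Proof.* Start with Lemma 6 and apply Lemma 7 for $k=1,\dots,n$. Its first part gives (1). Its second part gives (2) if the two occurrences of $Q_{k-1}$ share their proof, and (3) if that proof is copied. Validity follows by soundness. ∎

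### 5.3 The cost of cut elimination

*Proof of Theorem 1.* The doubly exponential upper bound is Theorem 3. The triply exponential upper bounds follow from soundness and Theorem 2, since the end sequent of a proof of size $s$ has size at most $s$.

For the lower bounds, Theorem 4 says that cut-free proofs of $\varphi_n$ have size at least $\exp_2(2^n-1)\ge\exp_3(n-1)$. Given a large $s$, choose the largest $n$ for which the relevant bound in Theorem 5 is at most $s$. For some constant $\varepsilon>0$, part (3) gives $2^n\ge s^\varepsilon$, while parts (1) and (2) give $n\ge s^\varepsilon$. These are the required bounds. ∎

**Corollary 1.** *The smallest tree-like proof of $\varphi_n$ in $\mathbf{DS}+cut$ has size $2^{\Theta(n)}$. Hence both the connectedness axiom and the sharing of subproofs give an exponential speed-up over tree-like $\mathbf{DS}+cut$, on formulas that are valid in all models.*

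*Proof.* If such a proof has size $s$, the height bounds in Theorems 3 and 4 give $s^3\log s=\Omega(2^n)$. The rest is Theorem 5. ∎

## 6 Concluding Remarks

We have determined how far the cut admissibility theorem of [3] can be made quantitative. Although collective connectedness enters the game only through the winning condition, it raises the cost of turning a tree-like proof with cuts into a winning strategy by exactly one exponential. The reason is that the axiom makes cuts more powerful, since it lets a link record the truth value of a global formula. The lower bound of Theorem 4 concerns all strategies, so no better scheduling of moves can avoid it.

Two questions are left open. For $\mathbf{DS}$, our bounds do not determine the degree of the polynomial in the top exponent. For $\mathbf{DS}^{cc}$, our short proofs place relational atoms inside cut formulas, as the language of [3] permits. We have not determined the cost when cut formulas contain no nominals.

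## A Proof of the general bound

**Theorem 2.** *Every valid (cc-valid) sequent of size at most $s$ has a cut-free proof in $\mathbf{DS}$ (in $\mathbf{DS}^{cc}$) of height $\exp_2(O(s))$ and size $\exp_3(O(s))$.*

*Proof.* Let $S_0$ be the sequent, and use the notation of Section 2.3. The *type* of $x$ in a sequent $S$ is $\mathrm{tp}(x)=\{\theta\in\Sigma: x:\theta\in S\}$. A signed relational atom of $\Sigma$ that is present in $S$ belongs to every type.

A *position* is an open saturated sequent $S\supseteq S_0$ over a list $x_1,\dots,x_m$ that begins with $N_0$, together with the following data. Each $x_q\notin N_0$ has a *parent* $x$ earlier in the list and an existential formula $\theta\in\mathrm{tp}(x)$, such that $x_q$ witnesses $x:\theta$ in $S$. The pair $(\mathrm{tp}(x),\theta)$ is the *key* of $x_q$, and we require the keys to be pairwise distinct. Hence $m\le B$, where $B=s+2s\cdot4^s$.

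*The strategy.* *I* first saturate $S_0$ over $N_0$. Closed leaves are always finished at once, and each open leaf is a position. From a position, *I* play a *round* if some $x$ in the list has an existential $\theta\in\mathrm{tp}(x)$ for which $(\mathrm{tp}(x),\theta)$ is not a key. *I* duplicate $x:\theta$, introduce a witness $x_{m+1}$ with parent $x$, and saturate.

Consider an open leaf of this round. If the types of $x_1,\dots,x_m$ are unchanged, it is a position. Otherwise let $q$ be the least index whose type has grown. *I* shorten the list to its first $\max\{q,|N_0|\}$ members, and weaken away all claims that mention a removed nominal. The result is open and saturated, and the weakening does not affect the remaining types. Every remaining parent has index below $q$, so the remaining keys are unchanged. Again we have a position.

In both cases the word $(|\mathrm{tp}(x_1)|,|\mathrm{tp}(x_2)|,\dots)$ increases lexicographically, where a proper extension counts as larger. A branch therefore has at most $(2s+2)^B$ rounds, each of height $O(B^2)$. The derivation has height $\exp_2(O(s))$ and its sequents have size $2^{O(s)}$, so its size is $\exp_3(O(s))$.

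*A countermodel.* It remains to show that if no round is possible from a position $S$, then $S_0$ is not (cc-)valid.

Assign signs to the unordered pairs from the list. The pair $\{x,x\}$ gets $+$. For $x\ne y$, the pair gets $\sigma$ if $\mathbf OR^\sigma(x,y)\in S$. Failing that, it gets some $\sigma$ with $\mathbf PR^\sigma(x,y)\notin S$, if one exists, and otherwise no sign. By openness this is well defined, and a pair with sign $\sigma$ never has $\mathbf PR^\sigma(x,y)\in S$. In $\mathbf{DS}^{cc}$, openness also ensures that every pair has a sign.

Call two types *$\sigma$-compatible* if, whenever one contains $\mathbf P\Diamond^\sigma\psi$, the other contains $\mathbf P\psi$. By saturation, the types of a pair with sign $\sigma$ are $\sigma$-compatible.

Every agent of our model is a copy of a member of the list and inherits its type. Start with the members themselves. Recursively, for each agent $u$ and each $\theta=\mathbf O\Diamond^\sigma\psi$ in its type, add a new copy $v$ of the nominal with key $(\mathrm{tp}(u),\theta)$, and link $u$ and $v$ with sign $\sigma$. This nominal exists because no round is possible. It has sign $\sigma$ with its parent, whose type is $\mathrm{tp}(u)$, so the types of $u$ and $v$ are $\sigma$-compatible.

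Give every other pair of agents, including each loop, the sign of the corresponding pair in the list. The resulting relations are symmetric and disjoint, and all loops are positive. In the case of $\mathbf{DS}^{cc}$, all pairs are linked. Let $p$ hold at $u$ iff $\mathbf Op\in\mathrm{tp}(u)$, and let each nominal in $N_0$ denote itself.

By induction on $\theta$, every $\theta\in\mathrm{tp}(u)$ is correct at $u$. The elementary cases follow from openness and the choice of signs. The Boolean cases and $\mathbf O[A]\psi$ follow from saturation. The case $\mathbf P\Diamond^\sigma\psi$ follows from compatibility, and $\mathbf O\Diamond^\sigma\psi$ from the added copies. For $\mathbf P[A]\psi$, use the nominal with key $(\mathrm{tp}(u),\mathbf P[A]\psi)$. Thus all claims of $S_0$ are correct in this (cc-)model. ∎
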